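# Minimax change-point detection and localization in partially linear models with a random-walk index

Claude

*Autonomous unpublished manuscript*

**Abstract** Change-point tests for partially linear models are commonly justified by an oracle property: not knowing the nonparametric component costs nothing. We ask how often the index variable must return to its earlier values for this to hold. The index is a $p$-dimensional random walk whose spread after $k$ steps is $k^H$, the nuisance functions have known Hölder smoothness, and the break date is unknown. Dimensions are fixed, and increments, regressors and errors are independent. The errors have finite variance and Fisher information, and are normal if $pH\ge2$. In this setting we find the minimax detection boundary up to constants, including every logarithm. For breaks that the nuisance can imitate, such as intercept shifts, the oracle rate survives if and only if $pH<1$. For an unscaled finite-variance walk, the boundary is $n^{-1/2}$, $(\log n/n)^{1/2}$ and $n^{-1/4}$ in dimensions one, two and three, whatever the smoothness. We also find the minimax localization rate of small breaks for $pH<2$, $pH\ne1$. In the three-dimensional example, a small shift $\rho$ can be dated to within order $\rho^{-4}$ observations, rather than the classical $\rho^{-2}$. These rates rest on a cancellation of matching biases along the walk. For unscaled walks with $1\le pH<2$, every test that is valid conditionally on the design loses a power of $n$.

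**Keywords** partially linear models, structural break, detection boundary, integrated regressors, intersections of random walks

**MSC(2020)** 62M10, 62G10, 62C20, 60G50

## 1 Introduction

A partially linear model (PLM) describes a response through a few linear effects while leaving the influence of an index variable unspecified. With varying coefficients and one possible break, it reads

$$Y_i=X_i^\top\big(\beta+\delta\,\mathbb I\{i>l_0\}\big)+Z_i^\top\alpha(U_i)+\gamma(U_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

Here $i$ is time, $X_i\in\mathbb R^d$ and $Z_i\in\mathbb R^q$ are regressors, and $U_i\in\mathbb R^p$ is the index. The functions $\alpha$ and $\gamma$ are unknown and do not change over time. One wishes to test

$$\mathrm H_0:\ \delta=0\qquad\text{versus}\qquad \mathrm H_1:\ \delta\ne0 \tag{1.2}$$

and, after a rejection, to estimate $l_0$.

Su and White [17] developed cumulative sum (CUSUM) tests for PLMs. Chen et al. [6] recently combined cross-fitting with the tail-adaptive CUSUM test of Liu et al. [14]. Their theory is built on an oracle equivalence, under which the nuisance may be treated as known, and it assumes that the $U_i$ are i.i.d. In their energy application, however, the index is $U_i=i/n$.

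The two designs differ sharply for a break that the nuisance can imitate. An i.i.d. index visits the same region before and after $l_0$, so a shift in the intercept is easily separated from $\gamma$. The index $i/n$ never returns, and the same shift becomes a jump in a nonparametric trend, which is much harder to find [16]. This suggests a question: *how often must the index return for the oracle rate to hold, and what replaces that rate when it returns less often?* Random walks, the standard model for persistent economic variables, provide a continuous range of return frequencies on which to answer it.

Nonparametric regression on integrated variables has mainly been developed under recurrence [9, 18]. Closest to our setting, Chen, Gao and Li [5] obtained root-$n$ estimation of $\beta$ in a PLM with a null recurrent index. They have no break, and they require every direction of $X_i$ to have variation unexplained by the index. Kejriwal and Perron [10] treat breaks in linear cointegrating regressions. These works cover neither breaks confounded with a nonparametric nuisance nor a nonparametric nuisance evaluated at a transient index. Path intersections also govern the detection problems in [2, 4], but there the path is the hidden signal, whereas here it is the observed design.

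Our contributions, under Assumptions A–D of Section 3, are as follows. Write $\kappa=pH$, where $k^H$ is the spread of the walk after $k$ steps.

(1) **The detection boundary.** We determine the boundary for (1.2) up to constants, for every $\kappa$, every Hölder order, and every scaling of the index between unit steps and bounded range. Normal errors are assumed when $\kappa\ge2$. There are transitions at $\kappa=1$ and $\kappa=2$. Between them, polynomially small breaks are detectable even when each unit ball receives a bounded expected number of observations, so that the nuisance cannot be estimated consistently.

(2) **The localization rate.** For $\kappa<2$, $\kappa\ne1$, we give matching upper and lower bounds for dating a small break. For an unscaled walk with $1<\kappa<2$, a small detectable intercept shift $\rho$ has localization error of order $\rho^{-2/(2-\kappa)}$.

(3) **The cost of conditioning on the design.** For $\kappa<2$, our test averages comparisons whose individual biases can be far larger than the break. A Fourier inequality shows that these biases cancel. For unscaled walks with $1\le\kappa<2$, no test whose level holds conditionally on the design attains the optimal rate.

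Section 2 constructs the procedures, and Section 3 states the theorems. Section 4 gives examples and Section 5 concludes. Longer proofs are in the appendices.

**Notations:** $|\cdot|$ denotes the Euclidean norm or the cardinality of a set. Positive constants $c,C$ may change from line to line. They depend only on the fixed laws and constants in the assumptions, and on an error probability $\eta$ where indicated. We write $a\asymp b$ if $cb\le a\le Cb$. Intervals of times or blocks contain only integers.

## 2 Methodology

### 2.1 Change-point model

Let $U_i=\sigma_nS_i$, where $S_i=\xi_1+\dots+\xi_i$, $S_0=0$ and $n^{-H}\le\sigma_n\le1$. The choice $\sigma_n=1$ gives an ordinary integrated regressor. The choice $\sigma_n=n^{-H}$ keeps the range of the index stochastically bounded.

Put $W_i=(1,Z_i^\top)^\top$ and $\theta=(\gamma,\alpha^\top)^\top$. Write $X_i=\Pi W_i+V_i$, where $V_i$ is centered and independent of $Z_i$, with covariance $\Sigma_V$. With $\beta_i=\beta+\delta\,\mathbb I\{i>l_0\}$, model (1.1) becomes

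$$Y_i=W_i^\top\{\theta(U_i)+\Pi^\top\beta_i\}+V_i^\top\beta_i+\varepsilon_i. \tag{2.1}$$

A break therefore has two parts. Its *slope part* acts through $V_i$. Its *level part* $\Pi^\top\delta$ adds a constant to $\theta$. We allow $\Sigma_V$ to be singular and call $\delta$ a *pure level break* if $\Sigma_V\delta=0$. Examples are a break in the intercept and a break in the coefficient of a regressor that also belongs to $Z_i$.

Let $s>0$ be the Hölder order of $\theta$, and set

$$m_n=\sigma_n^{-2s/(2sH+1)}.$$

Over $m_n$ steps, the polynomial approximation error of $\theta(U_i)$ is comparable to the averaged noise $m_n^{-1/2}$. Note that $1\le m_n\le n^{2sH/(2sH+1)}$, so $\log(n/m_n)\asymp\log n$.

**Definition 2.1.** For $\ell\ge m_n$, the *effective sample size* of $\ell$ consecutive observations is

$$\mathcal E(\ell)=\begin{cases}\ell,&\kappa<1,\\ \ell/\log(e\ell/m_n),&\kappa=1,\\ m_n(\ell/m_n)^{2-\kappa},&1<\kappa\le2,\\ m_n\{\log(e\ell/m_n)\}^{-2sH/(2sH+1)},&\kappa>2,\end{cases}$$

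and the *signal strength* of $\delta$ is

$$\mathcal I(\ell,\delta)=\ell\,\delta^\top\Sigma_V\delta+\mathcal E(\ell)\,|\Pi^\top\delta|^2 .$$

### 2.2 Test statistics

The test compares separate visits of the index to the same place. It uses tuning constants $m_0,A,A',K,K'\ge1$, which are chosen in the proofs.

**Step 1 (Local fits).** Take $m=\lceil m_0m_n\rceil$ if $\kappa\le2$, and $m=\lceil m_0m_n(\log n)^{1/(2sH+1)}\rceil$ if $\kappa>2$. Put $N=\lfloor n/m\rfloor$ and $\lambda=\sigma_n^sm^{sH}$. Then

$$\lambda^2m\asymp1\quad(\kappa\le2),\qquad \lambda^2m\asymp\log n\quad(\kappa>2),\qquad \lambda^{-2}\asymp\mathcal E(n)\quad(\kappa\ge2). \tag{2.2}$$

Let $\widetilde U_i=S_i/m^H$. Block $j\le N$ consists of the times $(j-1)m<i\le jm$, and its *anchor* is $x_j=\widetilde U_{(j-1)m}$. Let $\mathbf P(v)$ list the monomials in $v\in\mathbb R^p$ of degree less than $s$, and put $\mathbf R_i=W_i\otimes\mathbf P(\widetilde U_i-x_j)$.

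Call the block *regular* if $\max_i|\widetilde U_i-x_j|\le A$ and $m^{-1}\sum_i\mathbf R_i\mathbf R_i^\top\succeq A^{-1}\mathrm{Id}$. On a regular block, least squares of $Y_i$ on $\mathbf R_i$ gives an $\mathbb R^{q+1}$-valued polynomial $\widehat\theta_j$, with fitted values $W_i^\top\widehat\theta_j(\widetilde U_i)$. For two regular blocks define

$$D_{jk}=(\widehat\theta_k-\widehat\theta_j)\Big(\frac{x_j+x_k}{2}\Big).$$

The two blocks form a *match* if, in addition, $|x_j-x_k|\le1$.

**Step 2 (Level test).**

- If $\kappa<2$, group the blocks into consecutive *windows* of $M=\lfloor N/K\rfloor$ blocks and discard the remainder. A pair of windows $I<I'$ is *admissible* if they are not adjacent and $I$ is not the first window. Let $\overline D_{II'}$ be the average of $D_{jk}$ over the matches in $I\times I'$. Reject if some admissible pair has at least $K^{-5}N^{2-\kappa}$ matches and $|\overline D_{II'}|>K^{10}\mathcal E(n)^{-1/2}$.
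- If $\kappa=2$, choose for each block $j_*$, using the design alone, a largest family of disjoint matches $(j,k)$ with $j<j_*<k$. Reject if some family has at least $K^{-1}\log N$ members and at least half of them satisfy $|D_{jk}|>K'\lambda$.
- If $\kappa>2$, reject if $|D_{j-1,j+1}|>K'\lambda$ for some three consecutive regular blocks $j-1,j,j+1$.

**Step 3 (Slope test).** This step uses differencing, as in [19]. Split the first and the last $\lfloor q_0n\rfloor$ observations into consecutive groups of size $\dim\mathbf R_i+1$, where $q_0$ is the trimming fraction in Assumption D. Keep the groups in which the $S_i$ have diameter at most $A'$. In each, choose from the $(U_i,Z_i)$ a unit vector $(v_i)$ with $\sum_iv_iW_i\otimes\mathbf P(U_i)=0$, and compute

$$\Xi=\Big(\sum_iv_iX_i\Big)\Big(\sum_iv_iY_i\Big).$$

Reject if the averages of $\Xi$ at the two ends differ in norm by more than $Kn^{-1/2}$. An empty average is set to zero.

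The final test rejects if Step 2 or Step 3 does. For $\kappa<2$ and target error probability $\eta$, we take

$$K=K(\eta)=\big\lceil\exp\{C_1\log^2(e/\eta)\}\big\rceil \tag{2.3}$$

with $C_1$ large. To apply the test to a stretch of $\ell$ observations, replace $n$ by $\ell$ but keep $\sigma_n$, $m_n$ and $m$.

### 2.3 Change-point estimator

Let $\kappa<2$ and fix a target accuracy $\ell_n$. Put $L_j=2^{j+2}\lfloor\ell_n/4\rfloor$, and let $J$ be the largest $j$ with $L_j\le q_0n$. The stage-$j$ intervals are the sets $(kL_j/4,\,kL_j/4+L_j]$, $k\ge0$, that lie in $(0,n]$.

At stage $J$, test all of these intervals. At each stage $j=J-1,\dots,0$, test those that meet the interval retained at stage $j+1$. Each stage-$j$ test uses trimming fraction $1/4$ and error probability $\eta_j=\eta/(j+1)^2$. Retain the leftmost interval that rejects, or any interval if none does. The estimator $\widehat l$ is the midpoint of the last interval retained.

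## 3 Theoretical properties

The dimensions $d,p,q$, the matrix $\Pi$ and the laws below do not depend on $n$.

**Assumption A (Index).** The $\xi_i$ are i.i.d. For some $H\ge1/2$, with $\kappa=pH$, the following hold for all $k\ge1$.

(**A.1**) $S_k$ has a density $f_k\le Ck^{-\kappa}$. For $k\ge C$, also $f_k\ge ck^{-\kappa}$ on $\{|x|\le ck^H\}$.

(**A.2**) $\mathbb P(\max_{i\le k}|S_i|>x)\le Ckx^{-1/H}$ for all $x>0$.

(**A.3**) $|\mathbb Ee^{\mathrm it^\top\xi_1}|\le\exp\{-c\min(|t|^{1/H},1)\}$ for all $t\in\mathbb R^p$.

**Assumption B (Regressors).** The sequences $(\xi_i)$, $(Z_i)$, $(V_i)$ and $(\varepsilon_i)$ are i.i.d. and mutually independent. The vectors $Z_i$ and $V_i$ are bounded, $\mathbb EV_i=0$, and $\mathbb EW_iW_i^\top$ is nonsingular.

**Assumption C (Errors).** The errors have mean zero, finite variance and finite Fisher information for location. If $\kappa\ge2$, they are normal.

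**Assumption D (Parameter space).** With $\underline s=\lceil s\rceil-1$, all partial derivatives of order $\underline s$ of the coordinates of $\theta$ are $(s-\underline s)$-Hölder on $\mathbb R^p$ with constant $1$. For fixed $C_\beta>0$ and $q_0\in(0,1/2)$, we have $\max_i\beta_i^\top\Sigma_V\beta_i\le C_\beta$ and $q_0n\le l_0\le(1-q_0)n$.

Assumption A holds with $H=1/2$ for centered increments with a bounded density and finite variance. Its three parts follow from the local limit theorem, Kolmogorov's inequality, and a Taylor expansion combined with the Riemann–Lebesgue lemma. It holds with $H=1/\nu$ for isotropic $\nu$-stable increments, by scaling and Lévy's inequality. In Assumption C, the upper bounds for $\kappa\le2$ use only the mean and variance. Assumption D does not bound $\theta$, so unbounded cointegrating relations are included.

**Theorem 3.1 (Detection).** *Suppose Assumptions A–D hold.*

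(i) *For each $\eta\in(0,1)$ there are tuning constants and $C_\eta<\infty$ such that the following holds for all large $n$, uniformly over the parameter space. The test of Section 2.2 has size at most $\eta$, and it has power at least $1-\eta$ whenever $\mathcal I(n,\delta)\ge C_\eta$.*

(ii) *If $\mathcal I(n,\delta_n)\to0$, then every sequence of tests $\phi_n$ satisfies*

$$\liminf_{n\to\infty}\Big\{\sup_\theta\mathbb E_{\theta,\,\delta=0}\,\phi_n+\sup_{\theta,l_0}\mathbb E_{\theta,\delta_n,l_0}(1-\phi_n)\Big\}\ge1 .$$

*This holds even if $\beta=0$, $\delta_n$ and all the laws are known.*

**Remark 3.2.** If $\theta$ is known, (1.1) is a linear model with i.i.d. regressors, and the boundary is $n^{-1/2}$. Theorem 3.1 shows that slope breaks always keep this rate, while pure level breaks keep it exactly when $\kappa<1$.

For $\kappa<2$, the formula for $\mathcal E$ has a simple reading. About $N^{2-\kappa}$ matches straddle the break, as in the classical theory of intersections [7, 13]. A matched block is reused about $G(N)=\sum_{k=1}^Nk^{-\kappa}$ times, and each block contains $m$ observations. Accordingly,

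$$\mathcal E(n)\asymp mN^{2-\kappa}/G(N). \tag{3.1}$$

At $\kappa=2$ the count of matches is of order $\log N$, but the search over dates cancels this gain.

**Theorem 3.3 (Localization).** *Suppose Assumptions A–D hold with $\kappa<2$ and $\kappa\ne1$. Let $\ell_n/m_n\to\infty$ and $\ell_n/n\to0$.*

(i) *For each $\eta\in(0,1)$ there is $C_\eta$ such that, for all large $n$, the estimator of Section 2.3 satisfies $\mathbb P(|\widehat l-l_0|>\ell_n)\le C\eta$ uniformly over the parameters with $\mathcal I(\ell_n,\delta)\ge C_\eta$.*

(ii) *If $\mathcal I(\ell_n,\delta_n)\to0$, then every estimator $\widetilde l$ satisfies, with $\beta=0$,*

$$\liminf_{n\to\infty}\ \sup_{\theta,l_0}\mathbb P_{\theta,\delta_n,l_0}(|\widetilde l-l_0|>\ell_n)\ge1/2 .$$

Both theorems are proved in Appendices A–C. Their probabilities average over the design, with $\theta$ fixed in advance. Bias-aware inference, as in [3], instead asks for validity given the design $\mathcal D=(X_i,Z_i,U_i)_{i\le n}$. Here that requirement has a polynomial cost.

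**Theorem 3.4 (Conditional tests).** *Suppose Assumptions A–D hold with $\sigma_n=1$ and $\kappa<2$. Let $\phi_n$ be tests such that, for almost every design, $\mathbb E(\phi_n\mid\mathcal D)\le\eta$ simultaneously for all null parameters. If $\delta_n$ are pure level breaks with*

$$|\Pi^\top\delta_n|=o\big(n^{-(2-\kappa)s/(2s+p)}\big),$$

*then the power of $\phi_n$ at $\beta=0$, $\theta=0$, $\delta=\delta_n$ is at most $\eta+o(1)$, uniformly in $l_0$.*

*Proof.* Write $\Pi^\top\delta_n=\rho\mathbf v$ with $|\mathbf v|=1$. We may assume $\rho>0$. Put $r=C_2\rho^{1/s}$. Convolve the indicator of the $r$-neighborhood of $\{U_i:i>l_0\}$ with a smooth probability kernel scaled to the ball of radius $r$, and multiply by $\rho$. The resulting function $g$ takes values in $[0,\rho]$. It equals $\rho$ at the post-break points and vanishes at distance more than $2r$ from them. Its Hölder constant is at most $C\rho r^{-s}$, which is at most $1$ for large $C_2$.

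Given $\mathcal D$, compare the alternative with the null hypothesis $\beta=0$, $\theta=g\mathbf v$. The means differ by at most $C\rho$, and only at pre-break points within $2r$ of a post-break point. By (A.1), the expected number of such points is at most $Cr^p\sum_{k\le n}k^{1-\kappa}$. Since the errors have finite Fisher information, the expected squared Hellinger distance is at most $C\rho^{2+p/s}n^{2-\kappa}$, which tends to zero. The conditional level constraint applies to $g\mathbf v$, and the claim follows. □

For $1\le\kappa<2$, the exponent $(2-\kappa)s/(2s+p)$ is strictly below the optimal exponent $(2-\kappa)/2$, for every $s$. Robins and Ritov [15] showed that the randomness of a design can be indispensable for inference. In our setting, the useful randomness is that neither of two nearby visits is systematically displaced relative to the other.

## 4 Examples

Consider a pure level break of size $\rho=|\Pi^\top\delta|$. Table 1 specializes Theorem 3.1 to finite-variance increments.

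**Table 1** Order of the smallest detectable $\rho$ when $H=1/2$. The last two rows assume normal errors.

| $p$ | $U_i=S_i$ | $U_i=S_i/\sqrt n$ |
|---|---|---|
| 1 | $n^{-1/2}$ | $n^{-1/2}$ |
| 2 | $(\log n/n)^{1/2}$ | $(\log n/n)^{1/2}$ |
| 3 | $n^{-1/4}$ | $n^{-(2s+1)/(4s+4)}$ |
| 4 | $1$ | $n^{-s/(2s+2)}$ |
| $\ge5$ | $(\log n)^{s/(2s+2)}$ | $(\log n/n)^{s/(2s+2)}$ |

Take $p=3$ and $U_i=S_i$. By Theorem 3.3, the localization error has order $\rho^{-4}$ for $n^{-1/4}\ll\rho\ll1$. If the nuisance is Lipschitz, Theorem 3.4 shows that conditional tests fail for $\rho=o(n^{-1/10})$, although the boundary is $n^{-1/4}$.

All the phases also occur for a univariate index, as used in [6], if its increments are heavy-tailed. For an unscaled symmetric $\nu$-stable walk we have $\kappa=1/\nu$. The boundary is $n^{-1/2}$ for $\nu>1$, $(\log n/n)^{1/2}$ for the Cauchy walk, and $n^{-1+1/(2\nu)}$ for $1/2\le\nu<1$.

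## 5 Conclusion

Under Assumptions A–D, the cost of a time-invariant nuisance is determined by how often the past and the future of the index meet. Slope breaks are unaffected. Pure level breaks keep the oracle rate only for $\kappa<1$, and Definition 2.1 gives the effective sample size in every other case.

The results concern rates. The procedures use $s$, $H$ and $\sigma_n$, and their thresholds contain conservative constants that depend on the underlying laws. We have not addressed data-driven calibration, sharp constants or endogenous regressors. The localization rate for $\kappa=1$ and for $\kappa\ge2$ is also not settled here.

## References

1. Abadie A, Imbens G W. Large sample properties of matching estimators for average treatment effects. Econometrica, 2006, 74: 235–267
2. Arias-Castro E, Candès E J, Helgason H, et al. Searching for a trail of evidence in a maze. Ann Stat, 2008, 36: 1726–1757
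3. Armstrong T B, Kolesár M. Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. Econometrica, 2021, 89: 1141–1177
4. Berger N, Peres Y. Detecting the trail of a random walker in a random scenery. arXiv:1210.0314, 2012
5. Chen J, Gao J, Li D. Estimation in semi-parametric regression with non-stationary regressors. Bernoulli, 2012, 18: 678–702
6. Chen W Y, Chen Y W, Jing B Y, et al. A robust and efficient tail-adaptive approach for change-point detection in semiparametric models. Sci China Math, 2026, 69
7. Erdős P, Taylor S J. Some intersection properties of random walk paths. Acta Math Acad Sci Hungar, 1960, 11: 231–248
8. Ingster Y I, Suslina I A. Nonparametric Goodness-of-Fit Testing Under Gaussian Models. New York: Springer, 2003
9. Karlsen H A, Myklebust T, Tjøstheim D. Nonparametric estimation in a nonlinear cointegration type model. Ann Stat, 2007, 35: 252–299
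10. Kejriwal M, Perron P. Testing for multiple structural changes in cointegrated regression models. J Bus Econ Stat, 2010, 28: 503–522
11. Khoshnevisan D. Multiparameter Processes: An Introduction to Random Fields. New York: Springer, 2002
12. Kipnis C, Varadhan S R S. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. Commun Math Phys, 1986, 104: 1–19
13. Lawler G F. Intersections of Random Walks. Boston: Birkhäuser, 1991
14. Liu B, Qi Z, Zhang X, et al. Change point detection for high-dimensional linear models: A general tail-adaptive approach. arXiv:2207.11532, 2022
15. Robins J M, Ritov Y. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. Stat Med, 1997, 16: 285–319
16. Spokoiny V G. Estimation of a function with discontinuities via local polynomial fit with an adaptive window choice. Ann Stat, 1998, 26: 1356–1378
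17. Su L, White H. Testing structural change in partially linear models. Econom Theory, 2010, 26: 1761–1806
18. Wang Q, Phillips P C B. Structural nonparametric cointegrating regression. Econometrica, 2009, 77: 1901–1948
19. Yatchew A. An elementary estimator of the partial linear model. Econ Lett, 1997, 57: 135–143

## Appendix A Regular blocks and matches

Extend $(\xi_i)$ to a two-sided sequence. For a time $l$, put $S_a^-=S_{l-a}-S_l$ and $S_b^+=S_{l+b}-S_l$. These two walks are independent, and $S_b^+-S_a^-$ has the law of $S_{a+b}$.

Let $u_r(k)=(1+kr^{-1/H})^{-\kappa}$. By (A.1) and (A.2), there is a constant $r_*$ such that, for $r\ge r_*$ and $k\ge0$,

$$c\,u_r(k)\le\mathbb P(|S_k|\le r)\le\sup_x\mathbb P(|S_k-x|\le r)\le Cu_r(k). \tag{A-1}$$

We always take $m_0^H\ge r_*$. For every $x$, we also have

$$\mathbb P\big(|S_b^+-S_a^--x|\le r,\ |S_{b'}^+-S_{a'}^--x|\le r\big)\le Cu_r(a\wedge a'+b\wedge b')\,u_r(|a-a'|+|b-b'|). \tag{A-2}$$

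Indeed, the event forces $|(S_b^+-S_{b'}^+)-(S_a^--S_{a'}^-)|\le2r$. Applying (A-1) to the longer of these two independent sums gives the second factor. Given both sums, the event confines the independent vector $S^+_{b\wedge b'}-S^-_{a\wedge a'}$ to a ball of radius $r$, which gives the first factor.

The *mark* $\omega_j$ of block $j$ is the list of its variables $(\xi_i,Z_i,V_i,\varepsilon_i)$. The marks are i.i.d. under both hypotheses. Regularity and the displacement $\zeta(\omega_j)=x_{j+1}-x_j$ depend only on the mark.

**Lemma A.1.** *For each $\eta>0$ there are $A$ and $m_0$ such that a block of any length $m\ge m_0$ is regular with probability at least $1-\eta$.*

*Proof.* Consider the first block. By (A.2), all its $\widetilde U_i$ lie in a fixed ball with probability at least $1-\eta/3$.

Let $d_s=\dim\mathbf P$ and $m'=\lfloor m/(d_s+1)\rfloor$. The $m'$ tuples $(\widetilde U_{i+m'},\dots,\widetilde U_{i+d_sm'})$, $1\le i\le m'$, use disjoint times and have uniformly bounded densities, by (A.1). The function $\det[\mathbf P(v_1),\dots,\mathbf P(v_{d_s})]$ is a nonzero polynomial. Hence, for small $\epsilon$, a tuple lies in the ball and has $|\det|<\epsilon$ with probability at most $\eta/6$. By Markov's inequality, fewer than half of the tuples do so with probability at least $1-\eta/3$.

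On these two events, $m^{-1}\sum_i\mathbf P(\widetilde U_i)\mathbf P(\widetilde U_i)^\top\succeq c_\eta\mathrm{Id}$. Given the increments, $m^{-1}\sum_i\mathbf R_i\mathbf R_i^\top$ has mean equal to the Kronecker product of $\mathbb EW_1W_1^\top$ with this matrix. Its entries have variance at most $C_\eta/m$, and Chebyshev's inequality finishes the proof. □

For $\kappa\le2$, fix $A$ and $m_0$ so that the probability of regularity is at least $1/2$. Let $j_0$ be the block containing $l_0$.

**Lemma A.2.** *Let $\eta\in(0,1)$. Each of the following holds with probability at least $1-\eta$.*

(i) *If $\kappa<2$, $K$ is given by (2.3) with $C_1$ large, and $N\ge K^2$, then some admissible pair of windows, lying strictly on opposite sides of $j_0$, has at least $K^{-5}N^{2-\kappa}$ matches.*

(ii) *If $\kappa=2$ and $n$ is large, there are at least $c_\eta\log N$ disjoint matches $(j,k)$ with $j<j_0<k$.*

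*Proof.* **Step 1: One scale.** Let $2k_0\le k_1<k_2$, with $k_1$ larger than a suitable constant. Let $\mathcal N$ count the matches $(j_0-a,j_0+b)$ with $k_1<a,b\le k_2$. Let $\mathcal F$ be generated by the marks with $|j-j_0|\le k_0$, and let $\zeta_*$ be the sum of their displacements. For a small constant $c_1$, put $\mathcal G=\{|\zeta_*|\le c_1k_1^H\}$. By (A.2), $\mathbb P(\mathcal G^c)\le Ck_0/k_1$ when $k_0\ge1$.

The difference $x_{j_0+b}-x_{j_0-a}$ equals $\zeta_*+\zeta(\omega_{j_0-a})$ plus a sum of $a+b-2k_0-2\ge k_1$ further displacements. That sum is independent of $\mathcal F$, $\omega_{j_0-a}$ and $\omega_{j_0+b}$. A regular block has $|\zeta|\le A$. Thus (A.1) and (A-2) give

$$\mathbb E(\mathcal N\mid\mathcal F)\ge c\,\mathsf v\ \text{ on }\mathcal G,\qquad \mathbb E(\mathcal N^2\mid\mathcal F)\le C\mathsf v\mathsf v_0,$$

where

$$\mathsf v=\sum_{k_1<a,b\le k_2}(1+a+b)^{-\kappa},\qquad \mathsf v_0=\sum_{0\le a,b\le k_2}(1+a+b)^{-\kappa}.$$

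For $\kappa<2$ take $k_2=2k_1$, so that $\mathsf v\asymp\mathsf v_0\asymp k_1^{2-\kappa}$. For $\kappa=2$ take $k_2=k_1^2$, so that $\mathsf v\asymp\mathsf v_0\asymp\log k_1$. In both cases the Paley–Zygmund inequality gives $\mathbb P(\mathcal N\ge c\mathsf v\mid\mathcal F)\ge c$ on $\mathcal G$.

Now run $T$ such rounds, with $k_0$ in each round equal to $k_2$ in the previous round. Earlier outcomes are then $\mathcal F$-measurable. The probability that $\mathcal N<c\mathsf v$ in every round is at most

$$(1-c)^T+C\sum_{\text{rounds}}k_0/k_1. \tag{A-3}$$

**Step 2: Proof of (i).** Put $k^{(t)}=\Lambda^t\lceil2N/K\rceil$, and use $k_0=2k^{(t-1)}$ and $k_1=k^{(t)}$ in round $t$. Choose integers $T\asymp\log(e/\eta)$ and $\Lambda\asymp T/\eta$, with $\Lambda\ge4$, so that (A-3) is at most $\eta$. For large $C_1$ we have $K\ge12\Lambda^T/q_0$, and hence $k^{(T)}\le q_0N/4$.

A successful round supplies at least $c(N/K)^{2-\kappa}$ matches. Their blocks lie at distance between $2M$ and $q_0N/2$ from $j_0$, so they belong to admissible pairs of windows on opposite sides of $j_0$. There are at most $4K^2$ pairs of windows. One of them therefore has at least $cK^{-4}N^{2-\kappa}\ge K^{-5}N^{2-\kappa}$ matches.

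**Step 3: Proof of (ii).** Put $k^{(t)}=\lceil N^{3^{t-T-1}}\rceil$, and use $k_0=(k^{(t-1)})^2$ and $k_1=k^{(t)}$. For a large fixed $T$ and all large $n$, (A-3) is at most $\eta/2$. Outside this event, the graph of matches straddling $j_0$ has $\mathsf e\ge c_\eta\log N$ edges.

By (A-2), the degrees of this graph satisfy

$$\mathbb E\sum_j\deg(j)^2\le C\sum_{a,b\le N}(1+a+b)^{-2}\sum_{k\ge0}(1+k)^{-2}\le C\log N .$$

Order the edges at random and keep each edge that precedes all its neighbors. The kept edges are disjoint. By the Cauchy–Schwarz inequality, their expected number is at least $\mathsf e^2/\sum_j\deg(j)^2$. Markov's inequality for the denominator completes the proof. □

## Appendix B Proofs of the upper bounds

### Appendix B.1 Cancellation of matching biases

Matching discrepancies usually produce a bias that dominates the noise [1]. The next lemma shows that along random walks they contribute no more than noise does. The mechanism is related to the $H_{-1}$ variance bound for additive functionals in [12].

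**Lemma B.1.** *Let $\omega_j,\omega_j'$, $j\ge0$, be independent marks with common law $\mu$. Put $z_j=\sum_{i<j}\zeta(\omega_i)$ and $z_j'=\sum_{i<j}\zeta(\omega_i')$. Let $\Phi(x,\omega,y,\omega')\in L^2(dx\,d\mu\,dy\,d\mu)$ vanish for $|x-y|>1$. Suppose that $\overline\Phi(x,y)=\mathbb E\Phi(x,\omega_0,y,\omega_0')$ satisfies $\overline\Phi(x,y)=-\overline\Phi(y,x)$. Then, uniformly in the block length,*

$$\iint\mathbb E\Big|\sum_{0\le j,k<M}\Phi(x+z_j,\omega_j,y+z_k',\omega_k')\Big|^2dx\,dy\le CM^2G(M)\|\Phi\|^2 .$$

*Proof.* Let $\Omega(t)=\min(M,|t|^{-1/H})\,\mathbb I\{|t|\le1\}$. Direct integration and $H\ge1/2$ give

$$\int\Omega\le CG(M),\qquad |t|^2\Omega(t)\le1. \tag{B-1}$$

By (A.3), the characteristic function of $\zeta$ is bounded in modulus by $\exp\{-c\min(|t|^{1/H},1)\}$, for every $m$. Hence

$$\mathbb E\Big|\sum_{j<M}e^{\mathrm it^\top z_j}\Big|^2\le CM\{1+\Omega(t)\}.$$

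For $f\in L^2(dx\,d\mu)$, define $\mathcal Sf=\sum_{j<M}f(x+z_j,\omega_j)\in L^2(dx\,d\mathbb P)$ and $\bar f(x)=\mathbb Ef(x,\omega_0)$. The summands of $\mathcal S(f-\bar f)$ are martingale differences, so $\|\mathcal S(f-\bar f)\|^2\le M\|f\|^2$. Applying Plancherel's theorem to $\mathcal S\bar f$, we obtain

$$\mathcal S^*\mathcal S\preceq CM(\mathrm{Id}+\mathcal R),\qquad\text{where }\ \langle f,\mathcal Rf\rangle=\int|\widehat{\bar f}(t)|^2\Omega(t)\,dt .$$

The quantity to be bounded is $\|(\mathcal S\otimes\mathcal S)\Phi\|^2$. Tensor products preserve the order of positive operators, so it is at most

$$CM^2\big\langle\Phi,\{(\mathrm{Id}+\mathcal R)\otimes(\mathrm{Id}+\mathcal R)\}\Phi\big\rangle .$$

The term $\mathrm{Id}\otimes\mathrm{Id}$ contributes $\|\Phi\|^2$ to the inner product. For $\mathcal R\otimes\mathrm{Id}$, fix $(y,\omega')$. The function $x\mapsto\mathbb E\Phi(x,\omega_0,y,\omega')$ is supported in a unit ball, so its Fourier transform is bounded by $C$ times its $L^2$ norm. This term is therefore at most $C\|\Phi\|^2\int\Omega$. The same bound holds for $\mathrm{Id}\otimes\mathcal R$.

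For $\mathcal R\otimes\mathcal R$, write $\overline\Phi(x,y)=\Psi(\frac{x+y}2,x-y)$. Let $\widetilde\Psi$ be the Fourier transform of $\Psi$ in its first argument. Since $\Psi$ is odd in its second argument,

$$\big|\widehat{\overline\Phi}(t,t')\big|^2\le C\Big|\int_{|v|\le1}\widetilde\Psi(t+t',v)\sin\frac{(t-t')^\top v}{2}\,dv\Big|^2\le C(|t|^2+|t'|^2)F(t+t').$$

Here $F(t)=\int|\widetilde\Psi(t,v)|^2dv$, and $\int F\le\|\Phi\|^2$. Multiply by $\Omega(t)\Omega(t')$ and integrate. By (B-1), the result is at most $C\int F\int\Omega\le CG(M)\|\Phi\|^2$. □

### Appendix B.2 Proof of Theorem 3.1(i)

**Step 1: The slope test.** Choose $A'$ so that a group is kept with probability at least $1/2$. Groups are kept independently, so each end retains at least $cn$ groups with probability at least $1-C/n$.

In a kept group, $\sum v_iX_i=\sum v_iV_i$. By Taylor's theorem, $\sum v_iY_i$ equals $\sum v_i(V_i^\top\beta_i+\varepsilon_i)$ plus a bounded function of the $(U_i,Z_i)$. Moreover $|V_i^\top\beta_i|\le C$, because $V_i$ is bounded and lies in the range of $\Sigma_V$.

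Given all the $(U_i,Z_i)$, the vectors $\Xi$ are thus independent with bounded variances. Their means are $\Sigma_V\beta$ at one end and $\Sigma_V(\beta+\delta)$ at the other. Also $|\Sigma_V\delta|^2\ge c\,\delta^\top\Sigma_V\delta$. By Chebyshev's inequality, the slope test errs with probability at most $C/K^2+C/n$, both under $\mathrm H_0$ and when $n\delta^\top\Sigma_V\delta\ge CK^2$.

**Step 2: The local fits.** The function $\theta_*(x)=\theta(\sigma_nm^Hx)$ has Hölder constant at most $\lambda$. Least squares reproduces its Taylor polynomial at $x_j$. Hence, on a regular block with $\beta_i\equiv\beta'$, and for $|z-x_j|\le A$,

$$\widehat\theta_j(z)=\theta_*(z)+\Pi^\top\beta'+\mathsf B(x_j,z,\omega_j)+\sum_i\mathsf k_i\,(V_i^\top\beta'+\varepsilon_i). \tag{B-2}$$

Here $|\mathsf B|\le C\lambda$ and $|\mathsf k_i|\le C/m$. Both depend on the mark only through its $(\xi_i,Z_i)$. The function $\mathsf B$ is the same for all blocks and does not depend on $\beta'$.

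**Step 3: The case $\kappa<2$.** Assume $N\ge K^2$. By (A.2), all anchors lie in the ball of radius $R=(CN/\eta)^H$ with probability at least $1-\eta$.

Take an admissible pair $I<I'$ on which $\beta_i$ is constant, with values $\beta'$ and $\beta''$ respectively. Regard

$$\Phi=\mathbb I\{(j,k)\text{ is a match},\ |x_j|\le R,\ |x_k|\le R\}\,\{D_{jk}-\Pi^\top(\beta''-\beta')\}$$

as a function of $(x_j,\omega_j,x_k,\omega_k)$. By (B-2) and (2.2), $\|\Phi\|^2\le CR^p/m$.

Averaging over the two marks removes the noise terms. With $z=(x+y)/2$, what remains is a symmetric indicator multiplied by

$$\mathbb P(\text{regular})\;\mathbb E\big[\mathbb I\{\omega\text{ regular}\}\{\mathsf B(y,z,\omega)-\mathsf B(x,z,\omega)\}\big].$$

This is antisymmetric in $(x,y)$, so Lemma B.1 applies to each coordinate of $\Phi$.

At least $M$ blocks precede $I$, and at least $M$ blocks separate $I$ from $I'$. Given the marks in both windows, their two initial anchors therefore have joint density at most $CM^{-2\kappa}$, by (A.1). Consequently,

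$$\mathbb E\Big|\sum_{I\times I'}\Phi\Big|^2\le CM^{2-2\kappa}G(M)\frac{R^p}m\le CK^4\eta^{-2}\frac{N^{2-\kappa}G(N)}m .$$

Apply Markov's inequality to the at most $4K^2$ pairs, and use (3.1). With probability at least $1-2\eta$, every such pair with at least $K^{-5}N^{2-\kappa}$ matches satisfies

$$|\overline D_{II'}-\Pi^\top(\beta''-\beta')|^2\le CK^{16}\eta^{-3}/\mathcal E(n)\le K^{20}/\mathcal E(n).$$

This bounds the size by $2\eta$. Together with Lemma A.2(i), it gives power at least $1-3\eta$ when $\mathcal E(n)|\Pi^\top\delta|^2>4K^{20}$.

Combine this with Step 1 and replace $\eta$ by a fixed fraction of itself, which only enlarges $C_1$. The argument applies to any stretch of observations after conditioning on the initial position, because the Hölder class is translation invariant. We have proved the following statement, which contains Theorem 3.1(i) for $\kappa<2$.

> $(\ast)$ On a stretch of length $\ell\ge K(\eta)^2m$, the test rejects with probability at most $\eta$ if $\beta_i$ is constant. It rejects with probability at least $1-\eta$ if the break has relative position in $[q_0,1-q_0]$ and $\mathcal I(\ell,\delta)\ge K(\eta)^{21}$.

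**Step 4: The case $\kappa=2$.** Choose $K$ large enough for Step 1 and Lemma A.2(ii). Given all the $(\xi_i,Z_i)$, the contrasts of disjoint matches are independent. Their target is $0$ under $\mathrm H_0$, and it is $\Pi^\top\delta$ for matches straddling $j_0$ under $\mathrm H_1$.

By (B-2), each contrast misses its target by more than $K'\lambda$ with probability at most $C/K'^2$. In a family of $t\ge K^{-1}\log N$ matches, at least half do so with probability at most $(4C/K'^2)^{t/2}$. This is at most $N^{-2}$ for large $K'$. A union bound over $j_*$ controls the size. The family at $j_0$ gives the power when $|\Pi^\top\delta|>2K'\lambda$.

**Step 5: The case $\kappa>2$.** Here $m\to\infty$. By Lemma A.1, we can choose $A$ so that blocks $j_0-1,j_0,j_0+1$ are all regular with probability at least $1-\eta/2$.

For three consecutive regular blocks, the evaluation point of $D_{j-1,j+1}$ is within $A$ of both outer anchors, so (B-2) applies. The noise is conditionally sub-Gaussian with variance proxy $C_\eta/m$. With probability tending to one, all these contrasts that use blocks with constant $\beta_i$ therefore have error at most $C_\eta(\lambda+\sqrt{\log n/m})\le K'\lambda$. The size tends to zero, and the power bound follows when $|\Pi^\top\delta|>2K'\lambda$.

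In Steps 4 and 5, combining with Step 1 and (2.2) completes the proof. □

### Appendix B.3 Proof of Theorem 3.3(i)

We have $L_j/m\ge c2^j\ell_n/m_n$ and $\mathcal I(L_j,\delta)\ge c2^{j\min(1,2-\kappa)}\mathcal I(\ell_n,\delta)$. On the other hand, $K(\eta_j)$ grows subexponentially in $j$. For large $C_\eta$ and $n$, the length and signal conditions of $(\ast)$ thus hold at every stage.

At stage $j<J$, consider the intervals within distance $2L_j$ of $l_0$. At stage $J$, consider all intervals. These families are deterministic and have bounded size. Each contains an interval with $l_0$ in its central half.

By $(\ast)$, outside an event of probability $C\sum_j\eta_j\le C\eta$, this central interval rejects at every stage, and no member of the family that misses $l_0$ rejects. By downward induction, every tested interval belongs to the family and every retained interval contains $l_0$. Hence $|\widehat l-l_0|\le L_0\le\ell_n$. □

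## Appendix C Proofs of the lower bounds

The nuisance cannot be chosen after the path is seen, so we draw it from a prior independent of the path. We then express the break as a small shift of the prior coefficients and the errors.

### Appendix C.1 A multiscale decomposition of the break

Let $r_j=2^jm^H$ and $\tau_j=r_j^{1/H}=2^{j/H}m$. Let $\{\psi_Q:Q\in\mathcal Q_j\}$ be the tensor-product B-splines of degree $\underline s+2$ on the grid $r_j\mathbb Z^p$. They are nonnegative and sum to one. Their supports have bounded overlap and diameter at most $C_3r_j/2$. By the refinement relation, a level-$(j+1)$ spline with coefficients in $[0,1]$ is also a level-$j$ spline with coefficients in $[0,1]$.

For $x\ge1$ define the nondecreasing function

$$\mathcal J(x)=\begin{cases}x/\log(ex),&\kappa=1,\\ x^{2-\kappa},&1<\kappa<2,\\ \log(ex),&\kappa=2,\\ 1,&\kappa>2.\end{cases}$$

For $\mathcal T=(l,l+\Delta]\subset(0,n]$, let $\mathcal V_j$ be the set of times $i\in(0,n]\setminus\mathcal T$ such that $|S_i-S_{i'}|\le C_3r_j$ for some $i'\in\mathcal T$.

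**Lemma C.1.** *Let $\kappa\ge1$ and $\Delta\ge m$. If $\kappa=1$, assume also that $\Delta\ge q_0n$. Let $J$ be the largest $j$ with $\tau_j\le\Delta$. There are path-dependent numbers $c_Q,e_i\in[-1,1]$ such that*

$$\mathbb I\{i\in\mathcal T\}=\sum_{j=0}^J\sum_{Q\in\mathcal Q_j}c_Q\psi_Q(S_i)+e_i,\qquad 1\le i\le n, \tag{C-1}$$

*with the following properties.*

(a) *We have $e_i=0$ for $i\notin\mathcal V_0$. If $j<J$, $Q\in\mathcal Q_j$ and $c_Q\ne0$, then $\{1\le i\le n:\psi_Q(S_i)>0\}$ is a nonempty subset of $\mathcal V_j$.*

(b) *With $\mu_j=|\{Q\in\mathcal Q_j:c_Q\ne0\}|$, for all $j\le J$,*

$$\mathbb E\mu_j\le C\mathcal J(\Delta/m),\qquad\mathbb E|\mathcal V_j|\le C\tau_j\mathcal J(\Delta/m).$$

*Proof.* (a) Let $\varphi_j$ be the sum of the level-$j$ splines that are positive at some $S_i$ with $i\in\mathcal T$. Set $e_i=\mathbb I\{i\in\mathcal T\}-\varphi_0(S_i)$, which vanishes outside $\mathcal V_0$. Expand

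$$\varphi_0=\varphi_J+\sum_{j<J}(\varphi_j-\varphi_{j+1}),$$

writing each difference in the level-$j$ basis. Discard the splines that vanish at all of $S_1,\dots,S_n$. This gives (C-1).

If $i\in\mathcal T$, then $\varphi_j(S_i)=\varphi_{j+1}(S_i)=1$. If $i\notin\mathcal T\cup\mathcal V_j$, both values are $0$. Each value is a convex combination of coefficients in $[0,1]$. In either case, the two functions therefore have equal coefficients at every $Q\in\mathcal Q_j$ with $\psi_Q(S_i)>0$. This proves (a).

(b) Write $r=r_j$, $\tau=\tau_j$, and

$$G_r=\sum_{k=0}^\Delta u_r(k),\qquad P_r=\sum_{a=0}^{2n}\sum_{b=0}^{2\Delta}u_r(a+b).$$

For a fixed $C'$, the strong Markov property at the first visit and (A-1) give

$$\mathbb P\big(|S^\pm_b-x|\le C'r\text{ for some }b\le t\big)\le\frac C{G_r}\sum_{b\le t+\Delta}\mathbb P\big(|S_b^\pm-x|\le(C'+1)r\big). \tag{C-2}$$

Consider first the times before $\mathcal T$, using the independent walks $S^\pm$ started at time $l$. Apply (C-2) to $S^+$ with $x=S_a^-$ and sum over $a$. The expected number of these times in $\mathcal V_j$ is at most $CP_r/G_r$.

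For $j<J$, a nonzero $c_Q$ requires a ball of radius $2C_3r$ about the center of $\psi_Q$ to be visited both during and outside $\mathcal T$. For visits before $\mathcal T$, apply (C-2) to both walks, multiply, and sum over $Q$. The enlarged balls have bounded overlap, so the sum is at most $CP_r/G_r^2$. The times after $\mathcal T$ are treated in the same way, starting from $l+\Delta$ and exchanging the two walks.

If $\kappa=1$, then $P_r\le C\tau\Delta$ and $G_r\asymp\tau\log(e\Delta/\tau)$. If $\kappa>1$, then $G_r\asymp\tau$ and

$$P_r\le C\tau\sum_{b\le2\Delta}(1+b/\tau)^{1-\kappa}\le C\tau^2\mathcal J(\Delta/\tau).$$

In both cases, $P_r/G_r\le C\tau\mathcal J(\Delta/m)$ and $P_r/G_r^2\le C\mathcal J(\Delta/m)$. Finally, at level $J$, a single application of (C-2) gives $\mathbb E\mu_J\le C\Delta/G_{r_J}\le C$. □

### Appendix C.2 Proofs of Theorem 3.1(ii) for $\kappa<2$ and Theorem 3.3(ii)

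Take $\beta=0$. Write $\Pi^\top\delta_n=\rho\mathbf v$ with $|\mathbf v|=1$, and put $w_i=W_i^\top\mathbf v$. Let $\chi_Q$ be i.i.d. with density $f_\chi(x)\propto(1-x^2)^{2+4/s}$ on $[-1,1]$. Define the prior by $\theta(\sigma_nx)=g(x)\mathbf v$, where

$$g=\sum_{j:\,\tau_j\le n}\lambda_j\sum_{Q\in\mathcal Q_j}\chi_Q\psi_Q,\qquad\lambda_j=c_0\lambda2^{js/2}.$$

The Hölder constant of $g$ is at most $C\sum_j\lambda_jr_j^{-s}\le Cc_0\sigma_n^s$. For small $c_0$, the prior is therefore supported in the class of Assumption D. Without a break,

$$Y_i=w_i\,g(S_i)+\varepsilon_i. \tag{C-3}$$

Now add $X_i^\top\delta_n=\rho w_i+V_i^\top\delta_n$ to $Y_i$ for $i\in\mathcal T$, and condition on the design. Shifting independent coordinates with bounded Fisher information by $(t_k)$ changes their law by at most $C\sum_kt_k^2$ in squared Hellinger distance. We call this distance the *cost* of the shift.

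The terms $V_i^\top\delta_n$ have expected cost at most $C\Delta\,\delta_n^\top\Sigma_V\delta_n$. If $\kappa<1$, the terms $\rho w_i$ cost at most $C\Delta\rho^2$. If $\kappa\ge1$, then by (C-1) adding these terms is the same as making the substitutions

$$\chi_Q\mapsto\chi_Q+t_jc_Q\quad(Q\in\mathcal Q_j),\qquad\varepsilon_i\mapsto\varepsilon_i+\rho w_ie_i,\qquad t_j=\rho/\lambda_j, \tag{C-4}$$

in (C-3). For $1\le\kappa<2$, Lemma C.1 and (2.2) bound the expected cost of (C-4) by

$$C\sum_jt_j^2\,\mathbb E\mu_j+C\rho^2\,\mathbb E|\mathcal V_0|\le C\rho^2m\,\mathcal J(\Delta/m)\le C\rho^2\mathcal E(\Delta).$$

By data processing, for $\kappa<2$ the laws of the data with and without the shift on $\mathcal T$ are at squared Hellinger distance at most $C\mathcal I(\Delta,\delta_n)$.

Taking $\mathcal T=(\lfloor n/2\rfloor,n]$ proves Theorem 3.1(ii) for $\kappa<2$.

For Theorem 3.3(ii), compare the dates $l=\lfloor n/2\rfloor$ and $l+\Delta$, with $\Delta=\lceil2\ell_n\rceil+1$. Subtracting the known common shift after time $l+\Delta$ reduces this to the comparison above. The total variation distance tends to zero, and no estimate is within $\ell_n$ of both dates. □

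### Appendix C.3 Proof of Theorem 3.1(ii) for $\kappa\ge2$

Here we also average over the date, using a truncated likelihood argument in the style of [8]. We need a version of the classical bound on long-range intersections [13]. Its proof follows the two-parameter martingale method in [11].

**Lemma C.2.** *Let $\kappa\ge2$, $r\ge r_*$ and $k\ge\tau=r^{1/H}$. The probability that $|S_a^--S_b^+|\le r$ for some $a,b\ge0$ with $k<\max(a,b)\le2k$ is at most $C/\log(ek/\tau)$.*

*Proof.* We treat $k<a\le2k$, $b\le2k$; the other case is identical. Let $\mathcal N$ count the pairs with $k<a\le3k$, $0\le b\le3k$ and $|S^-_a-S^+_b|\le2r$. Put

$$\mathsf v=\sum_{0\le a,b\le k}u_r(a+b)\asymp\tau^2\mathcal J(k/\tau).$$

By (A-2), $\mathbb E\mathcal N^2\le Ck^2u_r(k)\mathsf v$.

Let $\mathcal M_{ab}$ be the conditional expectation of $\mathcal N$ given $S^-$ up to time $a$ and $S^+$ up to time $b$. If the event occurs at $(a,b)$, then (A-1), applied to the next $k$ steps of both walks, gives $\mathcal M_{ab}\ge c\mathsf v$. Since the walks are independent, two applications of Doob's inequality give Cairoli's bound $\mathbb E\sup_{a,b}\mathcal M_{ab}^2\le16\,\mathbb E\mathcal N^2$. The probability is thus at most

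$$\frac{Ck^2u_r(k)}{\mathsf v}\le\frac{C(k/\tau)^{2-\kappa}}{\mathcal J(k/\tau)}\le\frac C{\log(ek/\tau)}. \qquad\square$$

We now prove the theorem. Use the prior of Appendix C.2. By (2.2), $\epsilon_n:=\rho/\lambda_0\to0$, and $t_j=\epsilon_n2^{-js/2}$. Fix $\varsigma\in(0,1/4)$. Choose $T\asymp N^\varsigma$ dates in $[q_0n,(1-q_0)n]$, spaced $\Delta_0=\lceil nN^{-\varsigma}\rceil$ apart. For each date $l$, apply Lemma C.1 with $\mathcal T=(l,n]$.

**Step 1: Removing the coarse levels.** Choose $j_1$ with $\tau_{j_1}\asymp mN^{1/2}$. Then $j_1<J$ for large $n$. Drop the terms $V_i^\top\delta_n$ and the shifts in (C-4) at levels $j>j_1$. The expected cost is at most

$$Cn\,\delta_n^\top\Sigma_V\delta_n+C2^{-j_1s}\log n=o(1),$$

uniformly in $l$. It suffices to treat the remaining shifts.

**Step 2: Restoring absolute continuity.** A shift can move $\chi_Q$ outside $[-1,1]$. Call $Q\in\mathcal Q_j$, with $j\le j_1$ and $c_Q\ne0$, *frozen* if $|\chi_Q|>1-2t_j$. This has probability $\pi_j\le Ct_j^{3+4/s}$. Leave each frozen $\chi_Q$ unshifted, and add $\rho w_ic_Q\psi_Q(S_i)$ to $\varepsilon_i$ instead. The responses are unchanged.

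Given the design, let $\mathbb P_l$ be the resulting law of $(\chi,\varepsilon)$, and let $\mathbb P_0$ be the unshifted product law. To bound $\mathrm{KL}(\mathbb P_l\|\mathbb P_0)$, use convexity and condition on the frozen set. The coordinates are then independent.

A frozen coordinate contributes $\log(1/\pi_j)$. An unfrozen coordinate with $c_Q\ne0$ contributes

$$-\log(1-\pi_j)+\mathbb E\big[\log f_\chi(\chi)-\log f_\chi(\chi+t_jc_Q)\ \big|\ |\chi|\le1-2t_j\big]\le Ct_j^2 .$$

To see this, expand the logarithm. The linear term vanishes by symmetry. The second derivative along the segment is at most $C(1-|\chi|)^{-2}$ in absolute value, which is integrable under $f_\chi$. Since $\pi_j\log(1/\pi_j)\le Ct_j^2$, each coordinate contributes at most $Ct_j^2$ on average.

The normal errors contribute a constant times the squared norm of their shift. The level-$j$ frozen terms vanish outside $\mathcal V_j$, and at each time they have mean square at most $C\rho^2\pi_j$. Minkowski's inequality now gives

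$$\mathrm{KL}(\mathbb P_l\|\mathbb P_0)\le C\sum_{j\le j_1}t_j^2\mu_j+C\rho^2\Big(|\mathcal V_0|^{1/2}+\sum_{j\le j_1}(\pi_j|\mathcal V_j|)^{1/2}\Big)^2 .$$

Because $1/H\le2$, we have $\pi_j2^{j/H}\le C2^{-3js/2}$. Average over the design, using Minkowski's inequality again, Lemma C.1 and (2.2). This yields

$$\mathbb E\,\mathrm{KL}(\mathbb P_l\|\mathbb P_0)\le C\epsilon_n^2(1+\lambda^2m)\,\mathcal J(n/m)\le C\epsilon_n^2\log n. \tag{C-5}$$

**Step 3: Most dates use disjoint coordinates.** Call $l$ *isolated* if its set $\mathcal V_{j_1}$ lies in $(l-\Delta_0,l]$. Otherwise $|S_a^--S_b^+|\le C_3r_{j_1}$ for some $a,b$ with $\Delta_0\le\max(a,b)\le n$.

This range is covered by $C(1+\varsigma\log N)$ dyadic intervals $(k,2k]$, each with $k/\tau_{j_1}\ge cN^{1/4}$. By Lemma C.2, a date fails to be isolated with probability at most $C\varsigma+o(1)$.

The likelihood ratio $\mathcal L_l=d\mathbb P_l/d\mathbb P_0$ depends only on the $\varepsilon_i$ with $i\in\mathcal V_{j_1}$ and on the $\chi_Q$ with $c_Q\ne0$ at levels $j\le j_1$. By Lemma C.1(a), these sets of coordinates are disjoint for distinct isolated dates. Given the design, the corresponding ratios are therefore independent under $\mathbb P_0$, and each has mean one.

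**Step 4: Averaging over dates.** Replace each isolated $\mathcal L_l$ by $\mathcal L_l\,\mathbb I\{\mathcal L_l\le\sqrt T\}$, whose variance under $\mathbb P_0$ is at most $\sqrt T$. This gives

$$\mathbb E_0\Big|\frac1T\sum_l\mathcal L_l-1\Big|\le\frac2T\,|\{l\text{ not isolated}\}|+T^{-1/4}+\frac2T\sum_l\mathbb P_l(\mathcal L_l>\sqrt T).$$

Since $\mathbb E_l(\log\mathcal L_l)_+\le\mathrm{KL}(\mathbb P_l\|\mathbb P_0)+1$, Markov's inequality gives

$$\mathbb P_l(\mathcal L_l>\sqrt T)\le\frac{2\{\mathrm{KL}(\mathbb P_l\|\mathbb P_0)+1\}}{\log T}.$$

We have $\log T\asymp\varsigma\log n$, so by (C-5) the expectation of this bound over the design tends to zero.

Under all these laws, the responses are the same function (C-3) of $(\chi,\varepsilon)$. The total variation distance between the null mixture and the alternative mixture is therefore at most $C\varsigma+o(1)$. Since $\varsigma$ is arbitrary, Theorem 3.1(ii) follows. □
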